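# ELEMENTARY PROOFS FOR GENERALIZED REGRESSION ESTIMATORS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ta, Shao, Li and Wang (2020) gave rates at which a generalized regression estimator with a diverging number of covariates approaches the estimator that uses the true regression coefficient. Their analysis draws on random matrix theory for weighted least squares, and on a restricted eigenvalue theorem for the Lasso. We obtain the same rates from one short lemma, which bounds the sample covariance matrix from below at finitely many integer vectors and then takes an expectation. The proof needs no empirical process or random matrix theory. We assume fourth moments for least squares and sub-Gaussian data for the Lasso. We also make explicit a condition on the sampling design and, for the Lasso, a nondegeneracy condition, a large constant in the sample size requirement, and a penalty scaled to the survey weights. Counterexamples show that the published statements need a qualification at each of these points.

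*Key words and phrases:* High dimension, Lasso, Maurey's empirical method, model-assisted, restricted eigenvalue, survey sampling.

## 1. Introduction

When the population totals of some covariates are known, the Horvitz–Thompson estimator of a survey total can be adjusted by regression. The result is the generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976). If the number of covariates $p$ is fixed, estimating the regression coefficient has no first-order effect as the sample size $n$ grows.

Ta et al. (2020) allowed $p$ to diverge. They found that the effect remains negligible for the weighted least squares estimator (WLSE) if $p/n\to0$, and for the Lasso if the coefficient is sufficiently sparse. The Lasso version had been studied for fixed $p$ by McConville et al. (2017). Related high-dimensional results appear in Dagdoug, Goga and Haziza (2020) and Chauvet and Goga (2022). Bouhadra and Dagdoug (2026) treat $p$ proportional to $n$, for Gaussian covariates and Bernoulli sampling.

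For both estimators, the difficult step is a lower bound on the sample covariance matrix that holds in many directions at once. According to their main text, Ta et al. use limiting spectral distributions for the WLSE, and the restricted eigenvalue theorem of Rudelson and Zhou (2013) for the Lasso. Simpler proofs of restricted eigenvalue bounds are known. Symmetrization and contraction give a short one when the sample size condition involves $\log p$ (see van de Geer and Muro (2014)), but the theorem considered here has the smaller factor $\log(ep/r)$, where $r$ is an effective sparsity.

The closest arguments to ours are those of Oliveira (2016) and Lecué and Mendelson (2017), which have two stages. First, a bound is proved for all sparse vectors, by a PAC-Bayesian inequality in the former paper and by Vapnik–Chervonenkis theory in the latter. Second, it is transferred to other vectors by Maurey's empirical method (Pisier (1981)).

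Our observation is that the first stage can be omitted. The transfer evaluates the quadratic form only at sums of $k$ signed coordinate vectors. These are few enough for a scalar Chernoff bound and a union bound to cover them all. The averaging identity is the one in the two papers just cited, and the count is Maurey's. Livshyts (2021) uses random rounding to a lattice in a related way, to construct nets for smallest singular values. Our contribution is to apply the count and the identity directly to the desired inequality. The resulting Lemma 2 serves both estimators, and accommodates survey weights and centering.

Sections 2 and 3 state the two theorems, with the rates of Ta et al. unchanged. The hypotheses include the qualifications listed in the abstract, and Section 4 shows that the statements are false if any one of them is simply omitted. Complete proofs follow in the Supplementary Material.

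## 2. The Generalized Regression Estimator

Let $(x_i,y_i)$, $i\in U=\{1,\dots,N\}$, be independent and identically distributed (i.i.d.), where $x_i\in R^p$ has a positive-definite covariance matrix $\Sigma$. A sample $S$ of size $n$ is drawn noninformatively: given $\mathbf x=(x_i)_{i\in U}$, it is independent of the $y_i$. Write $\pi_i=P(i\in S\mid\mathbf x)$. Probabilities refer jointly to the population and the design, and limits are taken as $n\to\infty$.

The total $X=\sum_Ux_i$ is known, and the target is $Y=\sum_Uy_i$. With $\hat Y_{\rm ht}=\sum_Sy_i/\pi_i$ and $\hat X_{\rm ht}=\sum_Sx_i/\pi_i$, the GREG estimator and its ideal counterpart are

$$\hat Y_{\rm gr}=\hat Y_{\rm ht}+\hat\beta^T(X-\hat X_{\rm ht}),\qquad \hat Y^*_{\rm gr}=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}).\tag{2.1}$$

The assisting model is

$$y_i=\mu+\beta^Tx_i+\epsilon_i,\tag{2.2}$$

where $\epsilon_i$ is independent of $x_i$ and has a fixed distribution with mean zero and variance $\sigma^2>0$.

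Put $w_i=1/(N\pi_i)$, $\hat N=\sum_S\pi_i^{-1}$, $\bar x=\hat X_{\rm ht}/\hat N$, and

$$A=\sum_{i\in S}w_i(x_i-\bar x)(x_i-\bar x)^T,\qquad g=\sum_{i\in S}w_i(x_i-\bar x)\epsilon_i.$$

The WLSE is $A^{-1}\sum_Sw_i(x_i-\bar x)y_i=\beta+A^{-1}g$. Its GREG estimator is denoted by $\hat Y_{\rm gr\_wls}$.

First-order inclusion probabilities alone do not ensure that the sampled covariates resemble those of the population (Example 1). We therefore use condition **(D)**, which requires one of the following.

(D1) $S$ is independent of the population values, and $\hat N/N\to1$ in probability, with error $O_p(n^{-1/2})$ if $Ex_i\ne0$.

(D2) $E(\prod_{i\in S}t_i\mid\mathbf x)\le\prod_{i\in U}(1-\pi_i+\pi_it_i)$ whenever the numbers $t_i$ all lie in $[0,1]$ or all lie in $[1,\infty)$.

Under (D1), the sampled covariates are i.i.d., as in the random matrix results used by Ta et al. Condition (D2) lets the design depend on the covariates, and holds whenever the inclusion indicators are negatively associated given $\mathbf x$. Examples are stratified simple random sampling, Sampford and Pareto sampling (Brändén and Jonasson (2012)), and Tillé's elimination procedure (Chauvet and Gerber (2020)). Both designs simulated by Ta et al. satisfy it.

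**Theorem 1.** *Suppose that model (2.2) and condition (D) hold, that $p<n$, and that:*

(A1) *$\pi_i\ge m/N$ for all $i$, where $m$ is nonrandom and $n/m$ is bounded.*

(A2) *$\sum_U(\pi_i^{-1}-1)\ge cN^2/n$ for a constant $c>0$.*

(A3) *The components of $\Sigma^{-1/2}x_i$ are i.i.d. from a fixed distribution with a finite fourth moment.*

(a) *If $p/n\to0$, then*

$$\hat Y_{\rm gr\_wls}-Y=\hat Y^*_{\rm gr}-Y+O_p\{(p/n)^{1/2}\}(\hat Y^*_{\rm gr}-Y).\tag{2.3}$$

(b) *If $p/n\to\gamma>0$, asymptotic equivalence fails in general. Specifically, $\hat Y_{\rm gr\_wls}-\hat Y^*_{\rm gr}$ is not $o_p(1)(\hat Y^*_{\rm gr}-Y)$ whenever (D1) holds with $\hat N=N$ and the WLSE exists with probability tending to one.*

Assumption (A1) is the condition $\max_i\pi_i^{-1}=O(N/n)$, with a name given to the bound. It implies $w_i\le1/m$ and $m\le n$. For equal probabilities we take $m=n$. Part (b) covers, for instance, simple random sampling with continuous covariates.

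## 3. The Lasso Generalized Regression Estimator

Suppose that $\beta$ has at most $s$ nonzero components, where $1\le s\le p$ and $p\ge2$. Let $\hat\beta_{\ell_1}$ be any minimizer over $v\in R^p$ of

$$\frac12\sum_{i\in S}w_i\{y_i-v^T(x_i-\bar x)\}^2+\lambda\|v\|_1,\tag{3.1}$$

and let $\hat Y_{{\rm gr}\_\ell_1}$ be the corresponding GREG estimator.

Following Bickel, Ritov and Tsybakov (2009), let $\mathcal C$ be the cone of vectors $v$ such that $\|v_{-J}\|_1\le3\|v_J\|_1$ for some $J$ with $|J|\le s$. Let $K=K_{(s,3,\Sigma^{1/2})}$ be the smallest number for which

$$\|v_J\|_2^2\le K^2\,v^T\Sigma v\tag{3.2}$$

for all such pairs $(v,J)$, and put $M=\max_j\Sigma_{jj}^{1/2}$. A random vector $z$ is sub-Gaussian with scale $\nu$ if $E\exp(t^Tz)\le\exp(\nu^2\|t\|_2^2/2)$ for every $t$.

**Theorem 2.** *Suppose that (A1), (A2) and (D) hold, together with the following.*

(A4) *$\epsilon_i$ and $x_i$ are independent and sub-Gaussian, with constant scales $\tau$ and $\nu$.*

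(C) *For a constant $\nu_0\ge1$, either $\Sigma^{-1/2}x_i$ is sub-Gaussian with scale $\nu_0$, or $\nu K\le\nu_0$.*

(A5) *For all large $n$, $n\ge b\,r\log(ep/r)$, where $r=\min(sM^2K^2,p)$ and $b$ is a sufficiently large constant depending only on $\nu_0$ and the bound on $n/m$.*

(A6) *$\lambda=d\tau M(m^{-1}\log p)^{1/2}$ for a constant $d\ge8$.*

(i) *Under model (2.2),*

$$\|\hat\beta_{\ell_1}-\beta\|_1=O_p\{s(n^{-1}\log p)^{1/2}MK^2\},\tag{3.3}$$

$$\hat Y_{{\rm gr}\_\ell_1}-Y=\hat Y^*_{\rm gr}-Y+O_p(n^{-1/2}s\log p\,MK^2)(\hat Y^*_{\rm gr}-Y).\tag{3.4}$$

(ii) *Without assuming model (2.2), define $\beta=\Sigma^{-1}E(x_1y_1)$ and $\epsilon_i=y_i-x_i^T\beta$. Then (3.3) holds, and*

$$\hat Y_{{\rm gr}\_\ell_1}-Y=\hat Y_{\rm ht}-Y+\beta^T(X-\hat X_{\rm ht})+O_p(Nsn^{-1}\log p\,MK^2).\tag{3.5}$$

*If $p\to\infty$ and $d\ge48\nu_0$, part (ii) also holds without the independence in (A4).*

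The last sentence matters because the independence in (A4), read literally, forces the linear model to hold. Apart from (D), our hypotheses differ from the published ones in three respects.

First, (C) prevents the covariates from degenerating (Example 3). Its first alternative is the hypothesis of the sub-Gaussian theorem of Rudelson and Zhou (2013), and allows $K\to\infty$. Its second alternative shows that (A4) alone suffices when $K$ is bounded.

Second, Ta et al. require $n\ge b_1r'\log(b_2p/r')$, with $r'=\min\{s+b_3sM^2K^2_{(s,9,\Sigma^{1/2})},p\}$ and unspecified constants. For any $b_2>1$ and $b_3>0$, this implies (A5) once $b_1$ is large. We do not need the larger cone with parameter 9. If the $O_p$ rate in (3.4) tends to zero, then (A5) holds for every $b$, because $M\le\nu$.

Third, Ta et al. divide the $\pi_i^{-1}$-weighted sum of squares by $2n$, whereas (3.1) divides it by $2N$, and they have $n$ in place of $m$ in (A6). Either choice can put the penalty below the noise level (Example 2).

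## 4. Examples

Unless stated otherwise, take $x_i\sim N(0,I_p)$, $\epsilon_i\sim N(0,1)$, $\mu=0$, $p=\lfloor n^{1/4}\rfloor$, $N=n^3$, $d=8$, and simple random sampling. Let $e_1,\dots,e_p$ be the standard basis, let $\beta=e_1$, and write $h=\hat\beta_{\ell_1}-\beta$. Here (3.3) asserts that $\|h\|_1=O_p\{(\log p/n)^{1/2}\}$. Below, "w.h.p." means with probability tending to one.

**Example 1 (the design).** Sort the units by their first covariate, cut the list into blocks of size $n$, and select one block uniformly. Then $\pi_i=n/N$, sampling is noninformative, and $(\hat Y_{\rm ht}-Y)/N$ is asymptotically normal.

The ranges of the first covariate over the $n^2$ blocks sum to $O_p(\log n)$, so $A_{11}^{1/2}=O_p(n^{-2}\log n)$. At the minimizer, the first partial derivative of the loss in (3.1) is at most $(A_{11}\sum_Sw_iy_i^2)^{1/2}=o_p(\lambda)$ in absolute value. The first Lasso coefficient is therefore zero w.h.p., and (3.3) fails.

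Likewise, given $(\mathbf x,S)$, the difference $\hat Y_{\rm gr\_wls}-\hat Y^*_{\rm gr}$ is normal with variance at least $(X-\hat X_{\rm ht})_1^2/(nA_{11})$. This exceeds $N^2$ w.h.p., so (2.3) fails too.

**Example 2 (the penalty).** Use stratified simple random sampling with fixed strata, satisfying (A1). Let $\bar\epsilon$ be the weighted mean error. Given $S$ and the errors, the components of $g=\sum_Sw_i(\epsilon_i-\bar\epsilon)x_i$ are i.i.d. $N(0,V)$, where $V=\{1+o_p(1)\}\sum_Sw_i^2$ and $\sum_Sw_i^2\ge1/n$.

Suppose that $\lambda^2\le V\log p$ w.h.p. Each component exceeds $\lambda+V^{1/2}$ with probability at least $p^{-1/2-o(1)}$, so at least $p^{1/3}$ of them do so w.h.p. Optimality gives $\|Ah-g\|_\infty\le\lambda$, and $A-I$ has Frobenius norm $O_p(p/\sqrt n)$. Hence $\|h\|_1\ge p^{1/6}/(2\sqrt n)$ w.h.p., contrary to (3.3). This occurs in three cases.

- In our normalization, the published penalty is $8(n/N)(\log p/n)^{1/2}$. It is too small for simple random sampling with any $N\ge9n$.
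- The penalty $8(\log p/n)^{1/2}$ is too small if half of the units have $\pi_i=m/N$ and $n=200m$, since then $\sum_Sw_i^2\ge100/n$.
- The value $d=8$ can be too small without the independence in (A4). Under simple random sampling, replace $(x_i,\epsilon_i)$ by $\zeta_i(q^{-1/2}x_i,\,9\,{\rm sign}\,\epsilon_i)$, with independent $\zeta_i\sim{\rm Bernoulli}(q)$. For a small fixed $q$, we still have $\tau=M=1$. Conditioning also on the $\zeta_i$ gives $V=\{81+o_p(1)\}/n$.

**Example 3 (the covariates and the sample size).** Let the first covariate equal $\pm1$ with probability $n^{-2}/2$ each, and zero otherwise. Then $\nu=M=1$, $K=n$ and $r=p$, so every hypothesis except (C) holds. This covariate vanishes on the sample w.h.p., and (3.3) fails for $\beta=n^3e_1$.

Finally, Gaussian covariates with $s=p=2n$ satisfy (A5) with $b=1/2$. Some Lasso solution has at most $n$ nonzero components, and it violates (3.3) for $\beta=(n,\dots,n)^T$. Thus $b$ cannot be arbitrary.

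## 5. Discussion

The proofs use a lower bound on $A$ and upper bounds on its diagonal entries, but no bound on its largest eigenvalue or its sparse eigenvalues. Since only scalar sums have to be controlled, covariate-dependent designs cost just a few lines in Lemma 1. We have not optimized the numerical constants, and do not claim that (C) and (D) are the weakest possible conditions. Variance estimation, the subject of the third theorem of Ta et al., is not considered here.

## Supplementary Material

For a function $f$ of one observation, write $P_nf=\sum_Sw_if(x_i,y_i)$ and $Ef=Ef(x_1,y_1)$. Under (D2), put $\theta=1$. Under (D1), put $\theta=\hat N/N$, and read Lemmas 1 and 2 conditionally on $S$, on the event $1/2\le\theta\le2$. This event holds w.h.p., and the bounds are uniform on it.

### S1. Three lemmas

The first lemma is the usual Chernoff argument. Its extension to negatively dependent indicators follows the idea of Panconesi and Srinivasan (1997).

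**Lemma 1.** *Assume (A1) and (D).*

(a) *If $f\ge0$ and $0<Ef^2<\infty$, then $P(P_nf<Ef/4)\le\exp\{-m(Ef)^2/(32Ef^2)\}$.*

(b) *If $Ee^{|f|}\le2$ and $0\le\eta\le4$, then $P(|P_nf|>2|Ef|+\eta)\le2\exp(-m\eta^2/16)$.*

(c) *If $Ef^2<\infty$, then $E(P_nf-\theta Ef)^2\le4Ef^2/m$.*

*Proof.* We first show that

$$E\exp(mP_nf/2)\le\exp\{\theta mE(e^f-1)/2\}.\tag{S.1}$$

Recall that $mw_i\le1$, and that $e^{at}\le1+a(e^t-1)$ for $0\le a\le1$. Under (D1), these facts and independence give (S.1).

Under (D2), first let $f$ have constant sign, and write $f_i=f(x_i,y_i)$. Conditioning on the population and taking $t_i=\exp(mw_if_i)$ gives

$$E\exp(mP_nf)\le E\prod_{i\in U}\Big\{1+\frac mN(e^{f_i}-1)\Big\}\le\exp\{mE(e^f-1)\}.$$

For general $f=f_+-f_-$, apply this to $f_+$ and $-f_-$, and use the Cauchy–Schwarz inequality.

For (a), use Markov's inequality at level $\theta Ef/2$ and (S.1) for $-tf$, with $e^{-tf}-1\le-tf+t^2f^2/2$ and $t=Ef/(2Ef^2)$. For (b), use (S.1) for $\pm tf$, with $E(e^{\pm tf}-1)\le\pm tEf+t^2$ and $t=\eta/4\le1$. For (c) with bounded $f$, note that $EP_nf=\theta Ef$, apply (S.1) to $tf$, and compare second-order terms at $t=0$. Truncation and Fatou's lemma give the general case. ∎

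Taking $f=1$ in (c) shows that $\hat N/N=1+O_p(n^{-1/2})$ under (D2). The next lemma is the main step.

**Lemma 2.** *Assume (A1) and (D). Let $k\ge2$ be an integer, and let $0\le\delta\le\min_j\Sigma_{jj}$. Suppose that $E\{u^T(x_1-Ex_1)\}^4\le\kappa(u^T\Sigma u)^2$ whenever $u^T\Sigma u>\delta\|u\|_2^2$. Then, with probability at least $1-2\binom{2p+k}{k}\exp\{-m/(512\kappa^3)\}$, every $v\in R^p$ satisfies*

$$v^TAv\ge\frac{v^T\Sigma v-\delta\|v\|_2^2}{16\kappa}-\frac{\|v\|_1}{k-1}\sum_j|v_j|A_{jj}.\tag{S.2}$$

*Proof.* Put $B=A-(\Sigma-\delta I)/(16\kappa)$.

*One vector.* Fix $u$. If $u^T\Sigma u\le\delta\|u\|_2^2$, then $u^TBu\ge0$. Otherwise, let $\xi=u^T(x-Ex)/(u^T\Sigma u)^{1/2}$. Hölder's inequality gives $1\le(E|\xi|)^2E\xi^4$. Since $E\xi=0$, it follows that $E\xi_\pm^2\ge(E|\xi|/2)^2\ge1/(4\kappa)$. Whatever the sign of the weighted mean $\bar\xi$,

$$\frac{u^TAu}{u^T\Sigma u}=P_n(\xi-\bar\xi)^2\ge\min(P_n\xi_+^2,\,P_n\xi_-^2).$$

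By Lemma 1(a), $P(u^TBu<0)\le2\exp\{-m/(512\kappa^3)\}$.

*Finitely many vectors.* There are at most $\binom{2p+k}{k}$ sums of $k$ vectors chosen, with repetition, from $\{\pm e_1,\dots,\pm e_p\}$. With the stated probability, $u^TBu\ge0$ for all these sums. Fix such a realization of $B$.

*All vectors.* By homogeneity, let $\|v\|_1=1$. Let $u$ be the sum of $k$ independent vectors, each equal to ${\rm sign}(v_j)e_j$ with probability $|v_j|$. Averaging over $u$ gives

$$0\le E_u(u^TBu)=k(k-1)\,v^TBv+k\sum_j|v_j|B_{jj}.$$

Since $B_{jj}\le A_{jj}$, this proves (S.2). ∎

The last lemma converts absolute errors into relative ones. Put $a_i=1_{\{i\in S\}}/\pi_i-1$.

**Lemma 3.** *Under model (2.2), (A1), (A2) and (D), $Nn^{-1/2}/|\hat Y^*_{\rm gr}-Y|=O_p(1)$.*

*Proof.* We have $\hat Y^*_{\rm gr}-Y=\sum_Ua_i(\mu+\epsilon_i)$ and $|a_i|\le N/m$. Because $\sum_U\pi_i=n$, (A1) and (A2) give $cN^2/n\le(N-n)N/m$. Thus $1-n/N$ is bounded away from zero. As $\sum_Sa_i=\hat N-n$, there is a constant $c'>0$ such that

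$$\|a\|_2\ge(\hat N-n)/\sqrt n\ge c'N/\sqrt n\quad\text{w.h.p.}$$

In particular, $\max_i|a_i|/\|a\|_2\to0$ in probability. Given $(\mathbf x,S)$, the Lindeberg theorem makes $\sum_Ua_i\epsilon_i/(\sigma\|a\|_2)$ asymptotically standard normal. The normal law gives mass at most $t$ to any interval of length $2t$. Hence $\limsup P(|\hat Y^*_{\rm gr}-Y|\le t\sigma\|a\|_2)\le t$ for every $t>0$. ∎

### S2. Proof of Theorem 1

Both estimators are invariant under invertible linear transformations of the covariates, so assume $\Sigma=I$. Put

$$z_i=x_i-Ex_i,\qquad\kappa=\max(3,Ez_{11}^4),\qquad D=X-\hat X_{\rm ht}.$$

Then $E(u^Tz_i)^4\le\kappa\|u\|_2^4$, and the difference to be studied is $\Delta=\hat Y_{\rm gr\_wls}-\hat Y^*_{\rm gr}=D^TA^{-1}g$.

(a) Apply Lemma 2 with $\delta=0$ and $k=\lceil(np)^{1/2}\rceil$. Its conclusion holds w.h.p., since $\binom{2p+k}{k}\le2^{2p+k}=e^{o(n)}$. We have $A_{jj}\le\sum_Sw_iz_{ij}^2$, so Lemma 1(c) gives $\sum_jA_{jj}^2=O_p(p)$. Uniformly over unit vectors $v$, the last term in (S.2) is therefore at most

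$$\Big(p\sum_jA_{jj}^2\Big)^{1/2}\Big/(k-1)=O_p(p/k)=o_p(1).$$

Thus $A^{-1}$ exists w.h.p. and has norm $O_p(1)$.

Next, $D=\sum_Uz_i-NP_nz+(N-\hat N)Ex_1$, and $\|Ex_1\|_2^2=O(p)$ by (A3). Lemma 1(c) and (D) give $\|D\|_2^2=O_p(N^2p/n)$. Since $w_i\le1/m$, we have $E(gg^T\mid\mathbf x,S)\preceq\sigma^2A/m$, and hence

$$E(\Delta^2\mid\mathbf x,S)\le\sigma^2D^TA^{-1}D/m=O_p(N^2p/n^2).$$

Lemma 3 now yields (2.3).

(b) Condition on $S$. Since $\sum_Ua_i=0$, we have $D=-\sum_Ua_iz_i$ and $\hat Y^*_{\rm gr}-Y=O_p(\|a\|_2)$. Write $\Delta=\sum_Sq_i\epsilon_i$, where $q_i=w_iD^TA^{-1}(x_i-\bar x)$. Then $\sum_Sq_i=0$ and $\sum_Sq_iz_i=D$, so the Cauchy–Schwarz inequality gives

$$\|D\|_2^4\le\|q\|_2^2\sum_{i\in S}(z_i^TD)^2.$$

The components of $D/\|a\|_2$ are i.i.d., with mean zero, variance one, and fourth moment at most $\kappa$. Hence $\|D\|_2^2=\{1+o_p(1)\}p\|a\|_2^2$. Also,

$$E\sum_{i\in S}(z_i^TD)^2=\sum_{i\in S}\Big(a_i^2E\|z_i\|_2^4+p\sum_{l\ne i}a_l^2\Big)\le(\kappa p^2+np)\|a\|_2^2.$$

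Because $p/n\to\gamma>0$, these relations imply $\|a\|_2=O_p(\|q\|_2)$. Asymptotic equivalence would then force $\Delta=o_p(\|q\|_2)$.

However, given $(\mathbf x,S)$, we have $E\Delta^2=\sigma^2\|q\|_2^2$. The Marcinkiewicz–Zygmund and Jensen inequalities give

$$E|\Delta|\ge c_0E\Big(\sum_Sq_i^2\epsilon_i^2\Big)^{1/2}\ge c_0\|q\|_2E|\epsilon_1|$$

for an absolute constant $c_0>0$. By the Paley–Zygmund inequality, $|\Delta|/\|q\|_2$ exceeds a positive constant with probability bounded away from zero. ∎

### S3. Proof of Theorem 2

By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is bounded. A sub-Gaussian variable $\xi$ with scale $t$ has mean zero and satisfies the standard bounds

$$E\xi^4\le16t^4,\qquad Ee^{\xi^2/(4t^2)}\le2,\qquad Ee^{|\xi|/(2t)}\le2.$$

Taking $v=e_j$ in (3.2) gives $\Sigma_{jj}\ge K^{-2}$, so $MK\ge1$ and $s\le r$. Consequently, under either alternative in (C), each coordinate $x^{(j)}$ is sub-Gaussian with scale $\nu_0M$. From (3.2) we also have

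$$\|v\|_1^2\le16sK^2\,v^T\Sigma v\qquad(v\in\mathcal C).\tag{S.3}$$

*Step 1: the diagonal.* Assumption (A5) implies $\log p\le n/b$. Apply Lemma 1(b) with $f=(x^{(j)})^2/(4\nu_0^2M^2)$ and $\eta=1/(2\nu_0^2)$. For large $b$, a union bound gives

$$\max_jA_{jj}\le\max_jP_n(x^{(j)})^2\le4M^2\quad\text{w.h.p.}\tag{S.4}$$

*Step 2: the restricted eigenvalue.* Let $\kappa=2^{10}\nu_0^4$. We show that, w.h.p.,

$$v^TAv\ge v^T\Sigma v/(64\kappa)\qquad\text{for all }v\in\mathcal C.\tag{S.5}$$

Take $k=\lceil2^{12}\kappa\nu_0^2r\rceil+1$. Then

$$\log\binom{2p+k}{k}\le k\log(3ep/r)\le3(k/r)\,n/b,$$

so the probability in Lemma 2 tends to one when $b$ is large. If $sM^2K^2\le\nu_0^2r$, then (S.3) and (S.4) bound the last term of (S.2), for $v\in\mathcal C$, by

$$64sM^2K^2\,v^T\Sigma v/(k-1)\le v^T\Sigma v/(64\kappa).\tag{S.6}$$

Suppose first that $\Sigma^{-1/2}x_i$ has scale $\nu_0$, so that Lemma 2 applies with $\delta=0$. If $r<p$, then (S.6) gives (S.5). If $r=p$, apply Step 1 and Lemma 2 to $\Sigma^{-1/2}x_i$ instead, at the vector $\Sigma^{1/2}v$. The last term of (S.2) is then at most $4p\,v^T\Sigma v/(k-1)$, and (S.5) follows again.

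Suppose next that $\nu K\le\nu_0$. Since $E(u^Tx_1)^4\le16\nu^4\|u\|_2^4$, Lemma 2 applies with $\delta=1/(8K^2)$. Moreover, (S.6) holds because $M\le\nu$ and $s\le r$. For $v\in\mathcal C$, let $J$ index its $s$ largest components in absolute value. Then $\|v_{-J}\|_1\le3\|v_J\|_1$, and

$$\|v_{-J}\|_2^2\le\|v_{-J}\|_1\|v_J\|_1/s\le3\|v_J\|_2^2.$$

By (3.2), $\delta\|v\|_2^2\le v^T\Sigma v/2$, which gives (S.5).

*Step 3: the score.* Given $(\mathbf x,S)$, the component $g_j$ is sub-Gaussian with squared scale $\tau^2A_{jj}/m$. On the event (S.4), (A6) therefore gives

$$P(\|g\|_\infty>t\lambda/2\mid\mathbf x,S)\le2p^{1-2t^2}\qquad(t\ge1).$$

Hence $\|g\|_\infty=O_p(\lambda)$, and $\|g\|_\infty\le\lambda/2$ w.h.p. if $p\to\infty$.

The same conclusion holds without independence when $p\to\infty$ and $d\ge48\nu_0$. Indeed, $g_j=P_n(x^{(j)}\epsilon)-\bar x_jP_n\epsilon$. The function $f=x^{(j)}\epsilon/(4\nu_0M\tau)$ has mean zero by the definition of $\beta$. It satisfies $Ee^{|f|}\le2$, because $|f|\le(x^{(j)})^2/(8\nu_0^2M^2)+\epsilon^2/(8\tau^2)$. Lemma 1(b) with $\eta=5(\log p/m)^{1/2}$ bounds all the terms $|P_n(x^{(j)}\epsilon)|$ by $5\lambda/12$ w.h.p. Finally, (S.4) and Lemma 1(c) give $\|\bar x\|_\infty|P_n\epsilon|=O_p(M\tau m^{-1/2})=o_p(\lambda)$.

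*Step 4: the coefficient.* We use the cone argument of Bickel, Ritov and Tsybakov (2009). Let $h=\hat\beta_{\ell_1}-\beta$, and let $J$ be the support of $\beta$. Comparing the values of (3.1) at $\hat\beta_{\ell_1}$ and $\beta$ gives

$$h^TAh\le2g^Th+2\lambda(\|h_J\|_1-\|h_{-J}\|_1).\tag{S.7}$$

If $h\in\mathcal C$, then (S.3), (S.5) and (S.7) yield

$$\|h\|_1\le2^{11}\kappa sK^2(\|g\|_\infty+\lambda)=O_p(sK^2\lambda).$$

If $h\notin\mathcal C$, then $\|h_J\|_1<\|h\|_1/4$, and (S.7) gives $\lambda\|h\|_1<2g^Th-h^TAh$. When $p\to\infty$, Step 3 excludes this w.h.p. When $p$ is bounded, the right side is at most $g^TA^+g$, where $A^+$ is the Moore–Penrose inverse, because $g$ lies in the range of $A$. The conditional mean of $g^TA^+g$ is at most $\tau^2p/m$. Thus $\|h\|_1=O_p(\lambda/M^2)=O_p(K^2\lambda)$ in this case. This proves (3.3).

*Step 5: the total.* We have $X-\hat X_{\rm ht}=X-NP_nx$, and each component of $X$ is sub-Gaussian with scale $\nu\sqrt N$. If $p\to\infty$, apply Lemma 1(b) to $x^{(j)}/(2\nu)$ with $\eta=5(\log p/m)^{1/2}$. If $p$ is bounded, apply Lemma 1(c). In either case,

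$$\|X-\hat X_{\rm ht}\|_\infty=O_p\{N(\log p/n)^{1/2}\}.$$

Therefore

$$|\hat Y_{{\rm gr}\_\ell_1}-\hat Y^*_{\rm gr}|\le\|h\|_1\|X-\hat X_{\rm ht}\|_\infty=O_p(Nsn^{-1}\log p\,MK^2).$$

This is (3.5). Under model (2.2), Lemma 3 turns it into (3.4). ∎
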